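\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safe Learning over an Uncertain Polytope:\\
A One-Line Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of a smooth non-convex function over a polytope
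that is observed only through noisy measurements. Fereydounian, Shen, Mokhtari,
Karbasi and Hassani (2020) state that their Reliable Frank-Wolfe method keeps
every iterate feasible with high probability and reaches an
$\epsilon$-stationary point using $\tO(1/\epsilon^3)$ stochastic gradients and
$\tO(d^2/\epsilon^4)$ measurements. For the algorithm as printed, the
feasibility claim is false, and we give a one-dimensional counterexample. We
then change one line, tightening the estimated constraints by an explicit
margin, and prove all the stated guarantees under the original assumptions, with
the original step sizes and sampling rates. The same proof gives the three
companion theorems for exact gradients and convex objectives, and shows that
$\tO(d^2/\epsilon^2)$ measurements suffice in all four settings. It is short and
self-contained. Feasibility follows from convexity, and the least squares error
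is bounded by one normal equation and the Cauchy--Schwarz inequality, without
confidence ellipsoids or matrix inverses.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\cD} f(x),\qquad \cD=\{x\in\R^d:\ Ax-b\le 0\},
\end{equation}
where $f$ is smooth but need not be convex, and the bounded polytope $\cD$ is
unknown. A stochastic first-order oracle (SFO) supplies noisy gradients of $f$,
and a noisy feasibility oracle (NFO) supplies noisy values of $Ax-b$. In
\emph{safe learning}, each iterate stands for something that is actually tried,
such as a controller or a treatment, so no iterate may leave $\cD$.

Fereydounian et al.\ \cite{FSMKH} proposed the Reliable Frank-Wolfe method
(Reliable-FW) for this problem. It fits the constraints by least squares and
steps toward a vertex of the fitted polytope. Their main theorem asserts safety
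together with the SFO complexity that is available when $\cD$ is known. The
fitted vertex may lie outside $\cD$, and much of their analysis is spent on
tracking how close the iterates come to the boundary. This raises a question:
\begin{quote}\it
Can the guarantees of Reliable-FW be obtained without tracking the distance from
the iterates to the boundary?
\end{quote}
They can, if the fitted constraints are tightened by a bound on their error. Each
step then points to a feasible point, and safety follows from convexity. Some
change to the algorithm is unavoidable, because the original one is not safe.

\begin{table}[t]
\centering
\caption{Oracle complexities. The bounds of this paper are for Reliable-FW with
a margin.}
\label{table}
\begin{tabular}{@{}llccc@{}}
\toprule
Objective & Gradient & SFO (both papers) & NFO stated in \cite{FSMKH} & NFO here\\
\midrule
non-convex & stochastic & $\tO(1/\epsilon^3)$ & $\tO(d^2/\epsilon^4)$ & $\tO(d^2/\epsilon^2)$\\
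non-convex & exact      & $\OM(1/\epsilon^2)$ & $\tO(d^2/\epsilon^2)$ & $\tO(d^2/\epsilon^2)$\\
convex     & stochastic & $\tO(1/\epsilon^2)$ & $\tO(d^2/\epsilon^4)$ & $\tO(d^2/\epsilon^2)$\\
convex     & exact      & $\OM(1/\epsilon)$   & $\tO(d^2/\epsilon^2)$ & $\tO(d^2/\epsilon^2)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
We show that Theorem~1 of \cite{FSMKH} is false for the algorithm as printed,
even from a strictly feasible start (Section~\ref{counter}). What we prove is
that theorem, together with Theorems~2--4 of \cite{FSMKH}, for the algorithm with
a margin added in one line. The oracles, query points, estimators and step sizes
are unchanged. The original sampling rates are allowed, and so are the smaller
ones in Table~\ref{table}. The starting point may lie on the boundary of $\cD$.

The argument in \cite{FSMKH} uses confidence ellipsoids from \cite{Dani}, an
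explicit formula for a safety set, perturbation bounds for the vertices of $\cD$,
a recursion for the slack of the iterates, and a gradient error bound from
\cite{Xie}. We replace the first four by two short lemmas about affine functions
(Lemmas~\ref{sandwich} and~\ref{ls}) and prove the last directly. Both sources of
noise are handled by one elementary concentration lemma, whose proof is included.

\paragraph{Related Work.}
The closest works are \cite{FSMKH} and its predecessor by Usmanova, Krause and
Kamgarpour \cite{UKK}, which introduced the measurement model and the query
pattern and treated convex objectives. We know of no later proof or correction of
the theorems of \cite{FSMKH}. Log-barrier methods \cite{LB,LBSGD} allow nonlinear
constraints at a higher sample cost.

Optimizing over a conservative estimate of the feasible set is a known idea. It
appears as an experimental baseline in \cite{UKK}, in safe linear bandits
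\cite{Amani}, and in safe online convex optimization \cite{CK,HCA}. Bounding the
cost of tightening by contracting toward a strictly feasible point is also
standard; see, for example, \cite{HCA}. The regret analyses in \cite{CK,HCA} rely
on the self-normalized confidence ellipsoids of \cite{APS}, use sets defined by
second-order cone constraints, and assume that a strictly feasible point is
known. Our argument needs none of these, and each step remains a linear program.

The convergence part follows the usual analysis of the Frank-Wolfe method
\cite{FW,Jaggi,LJ}. The gradient estimator is due to Cutkosky and Orabona
\cite{CO} and was combined with Frank-Wolfe steps in \cite{Zhang,Xie}.
Lemma~\ref{storm} is a summed version of \cite[Lemma~1]{Xie} and rests on the
same martingale decomposition. Lemma~\ref{conc} is a form of the dimension-free
Azuma inequality \cite{KS,Pinelis}, and the use of the hyperbolic cosine of the
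norm comes from Pinelis \cite{Pinelis}.

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, the standard basis of $\R^d$ is
$e_1,\dots,e_d$, and $\one$ is the all-ones vector. Inequalities between vectors
are coordinatewise. The symbol $\OM$ treats the problem parameters
$L,M,L_0,\sigma_0,\Lambda,\tau,\sigma,r_0$ of Section~\ref{PF} as constants, and
$\tO$ also suppresses logarithmic factors.

\section{Problem Formulation}\label{PF}

We work in the setting of \cite{FSMKH}. Write $c(x)=Ax-b\in\R^m$, with
coordinates $c^1(x),\dots,c^m(x)$.

\begin{assumption}\label{Af}
The function $f$ is differentiable, and $\|\nabla f(x)\|\le M$ and
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\cD$.
\end{assumption}

At iteration $t$, the SFO draws a sample $\xi_t$ and gives access to
$G_t=G(\cdot,\xi_t)$.

\begin{assumption}\label{AG}
For all $x,y\in\cD$ we have $\E\,G_t(x)=\nabla f(x)$ and, almost surely,
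$\|G_t(x)-\nabla f(x)\|\le\sigma_0$ and $\|G_t(x)-G_t(y)\|\le L_0\|x-y\|$.
\end{assumption}

\begin{assumption}\label{AD}
The polytope $\cD$ has diameter at most $\Lambda$, and $\tau>0$ is such that
$c(z)\le-\tau\one$ for some point $z$.
\end{assumption}

The condition on $\tau$ is the hypothesis $\cD_\tau\neq\emptyset$ in the full
statements of the theorems in \cite[Appendix~E]{FSMKH}. The algorithm is not
given $z$.

The NFO answers a query $q$ with $c(q)+\theta$, where $\theta$ is a fresh noise
vector. The noise vectors of the different queries and the samples $\xi_t$ are
mutually independent.

\begin{assumption}\label{AN}
For some $\sigma>0$, every coordinate $\theta^i$ of every noise vector is
$\sigma$-sub-Gaussian, that is,
$\E\,e^{\lambda\theta^i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.
\end{assumption}

We are given a point $x_0\in\cD$ and a radius $r_0>0$. A run is \emph{safe} if
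all its iterates lie in $\cD$ and all its NFO queries lie within distance $r_0$
of $\cD$. Stationarity is measured by the Frank-Wolfe gap
\[
V(x)=\max_{v\in\cD}\ \ip{\nabla f(x)}{x-v}.
\]
For convex $f$ we bound $f(x)-f^*$ instead, where $f^*=\min_{\cD}f$.

\section{Algorithm}

Algorithm~\ref{alg} with $\gamma_t=0$ is the Reliable-FW method of \cite{FSMKH}.
Our only change is the term $\gamma_t\one$ in line~4.

\begin{algorithm}[ht]
\caption{Reliable Frank-Wolfe with a margin}\label{alg}
\textbf{Input} $x_0,\ r_0,\ T$, and sequences $n_t,\ \eta_t,\ \rho_t,\ \gamma_t$
\begin{algorithmic}[1]
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE Query the NFO $n_t/(2d)$ times at each of the points $x_t\pm r_0e_k$,
       $1\le k\le d$
\STATE $\hat c_t\leftarrow$ affine least squares fit to all measurements so far
\STATE $\hat\cD_t\leftarrow\{x\in\R^d:\ \hat c_t(x)+\gamma_t\one\le0\}$
\STATE $g_t\leftarrow G_t(x_t)+(1-\rho_t)\bigl(g_{t-1}-G_t(x_{t-1})\bigr)$
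       if $t\ge1$, and $g_0\leftarrow G_0(x_0)$
\STATE $\hat v_t\leftarrow\arg\min_{v\in\hat\cD_t}\ip{g_t}{v}$
\STATE $x_{t+1}\leftarrow x_t+\eta_t(\hat v_t-x_t)$
\ENDFOR
\end{algorithmic}
\textbf{Return} $x_{t_0}$ with $t_0$ uniform on $\{0,\dots,T-1\}$
(for convex $f$, return $x_{T-1}$)
\end{algorithm}

The inputs are deterministic, with $T\ge2$ and $\eta_t\in(0,1]$. Each $n_t$ is a
nonnegative multiple of $2d$, and formulas for $n_t$ are understood to be rounded
up to such a multiple. We require $n_0>0$, which makes the fit unique, and put
$N_t=n_0+\dots+n_t$. Ties in line~6 are broken by a fixed measurable rule, and
$\hat v_t=x_t$ if there is no minimizer.

Given a confidence parameter $\delta\in(0,1)$, the margins are
\begin{equation}\label{margin}
\gamma_t=\sigma C_0\sqrt{\frac{2\ell}{N_t}},\qquad\text{where}\quad
\ell=\log\frac{8mT}{\delta},\quad
C_0=1+\frac{4dR^2}{r_0^2},\quad R=\Lambda+r_0 .
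\end{equation}
They involve only quantities that \cite{FSMKH} already uses to choose $n_t$.

\section{Analysis}\label{A}

The analysis has a safety part and a convergence part. We state the steps here
and prove them in the appendix. Throughout, the margins are given by
\eqref{margin}, and
\[
C_1=\frac{8\sigma^2C_0^2\,\ell}{\tau^2},\qquad
C_2=M\Lambda+L\Lambda^2,\qquad
C_3=4\Lambda\sigma_1\sqrt{\log(4/\delta)},
\]
where $\sigma_1=\sigma_0+(L+L_0)\Lambda$. In particular,
$C_1=\OM(d^2\log(mT/\delta))$.

Both parts use one geometric fact. A tightened estimate lies inside $\cD$, which
gives safety. It also contains a slightly contracted copy of $\cD$, which gives
progress.

\begin{lemma}\label{sandwich}
Let $0<\gamma\le\tau/2$, and let $\hat c:\R^d\to\R^m$ be an affine map with
$\|\hat c(x)-c(x)\|_\infty<\gamma$ for all $x\in\cD$. Put
$\hat\cD=\{x\in\R^d:\hat c(x)+\gamma\one\le0\}$ and $\mu=2\gamma/\tau$. Then
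\[
(1-\mu)\cD+\mu z\ \subseteq\ \hat\cD\ \subseteq\ \cD .
\]
\end{lemma}

\subsection{Safety Analysis}

Our error bounds need feasible iterates, and feasibility needs the error bounds.
To avoid circularity we analyze the \emph{guarded run}. It uses the same noise
vectors and samples as Algorithm~\ref{alg}, but sets $\hat v_t=x_t$ whenever
$\hat\cD_t\not\subseteq\cD$. In the guarded run, $\hat v_t$ and $x_t$ always lie
in $\cD$, by convexity. If the guard is never used, the guarded run and the true
run are identical, by induction on $t$.

\begin{lemma}\label{ls}
Under Assumptions~\ref{AD} and~\ref{AN}, with probability at least $1-\delta/2$
the guarded run satisfies $\|\hat c_t(x)-c(x)\|_\infty<\gamma_t$ for all $t<T$
and all $x\in\cD$.
\end{lemma}

Put $\mu_t=2\gamma_t/\tau=\sqrt{C_1/N_t}$. Lemmas~\ref{sandwich} and~\ref{ls}
together give the safety result.

\begin{proposition}\label{safe}
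Under Assumptions~\ref{AD} and~\ref{AN}, suppose that $n_0\ge C_1$. With
probability at least $1-\delta/2$, the true run equals the guarded run, is safe,
and satisfies
\begin{equation}\label{incl}
(1-\mu_t)\cD+\mu_tz\ \subseteq\ \hat\cD_t\ \subseteq\ \cD
\end{equation}
for every $t<T$.
\end{proposition}

Safety thus holds for all step sizes in $(0,1]$ and all gradient estimates.

\subsection{Convergence Analysis}

Let $\Delta_t=g_t-\nabla f(x_t)$. The first inclusion in \eqref{incl} yields the
usual Frank-Wolfe inequality with one extra term, $M\Lambda\mu_t$.

\begin{proposition}\label{descent}
Under Assumptions~\ref{Af} and~\ref{AD}, if $x_t\in\cD$ and \eqref{incl} holds,
then
\[
V(x_t)\le\frac{f(x_t)-f(x_{t+1})}{\eta_t}
+\Lambda\|\Delta_t\|+M\Lambda\mu_t+\frac{L\Lambda^2}{2}\eta_t .
\]
\end{proposition}

It remains to control the gradient errors, and only their sum is needed.

\begin{lemma}\label{storm}
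Under Assumptions~\ref{Af}--\ref{AD}, let $\eta_t=\rho_t=(t+2)^{-2\beta}$ with
$0<\beta\le1/2$. With probability at least $1-\delta/2$, the guarded run
satisfies $\Lambda\sum_{t<T}\|\Delta_t\|\le C_3T^{1-\beta}$.
\end{lemma}

\subsection{Main Result}

The four theorems are numbered as in \cite{FSMKH}. Each concerns
Algorithm~\ref{alg} with the margins \eqref{margin}, started at any $x_0\in\cD$,
for given $\epsilon>0$ and $\delta\in(0,1)$. In each, the example given for $n_t$
has the sampling rate stated in \cite{FSMKH}.

\begin{theorem}\label{T1}
Under Assumptions~\ref{Af}--\ref{AN}, let $\eta_t=\rho_t=(t+2)^{-2/3}$ and
$T\ge(4C_2+C_3)^3/\epsilon^3$. Suppose that $N_t\ge C_1(t+1)^{2/3}$ for all
$t<T$, as is the case for $n_t=2C_1(t+1)^{1/3}$. Then, with probability at least
$1-\delta$, the run is safe and
\[
\E_{t_0}V(x_{t_0})=\frac1T\sum_{t=0}^{T-1}V(x_t)\le\epsilon .
\]
\end{theorem}

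With the smallest admissible $T$, the method makes $\tO(1/\epsilon^3)$ SFO calls,
and the example schedule makes $\tO(d^2/\epsilon^4)$ NFO calls. In \cite{FSMKH}
the gap is also averaged over the oracle randomness, in an argument carried out
on a success event. Our bound holds for every run in the success event, so it
also holds in expectation given that event. The next theorem treats exact
gradients.

\begin{theorem}\label{T2}
Under Assumptions~\ref{Af}, \ref{AD} and~\ref{AN}, let $G_t=\nabla f$,
$\eta_t=(t+2)^{-1/2}$, $\rho_t=1$ and $T\ge(4C_2)^2/\epsilon^2$. Suppose that
$N_t\ge C_1(t+1)$ for all $t<T$, as is the case for $n_t=C_1$. Then, with
probability at least $1-\delta$, the run is safe and
$\E_{t_0}V(x_{t_0})\le\epsilon$.
\end{theorem}

For convex objectives, the guarantee is on the last iterate.

\begin{theorem}\label{T3}
Under Assumptions~\ref{Af}--\ref{AN}, let $f$ be convex,
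$\eta_t=\rho_t=(t+2)^{-1}$ and $T\ge(3C_2+C_3)^2/\epsilon^2$. Suppose that
$N_t\ge C_1(t+1)$ for all $t<T$, as is the case for $n_t=2C_1(t+1)$. Then, with
probability at least $1-\delta$, the run is safe and $f(x_{T-1})-f^*\le\epsilon$.
\end{theorem}

\begin{theorem}\label{T4}
Under Assumptions~\ref{Af}, \ref{AD} and~\ref{AN}, let $f$ be convex,
$G_t=\nabla f$, $\eta_t=2/(t+2)$, $\rho_t=1$ and $T\ge2C_2/\epsilon$. Suppose
that $N_t\ge C_1(t+1)^2$ for all $t<T$, as is the case for $n_t=2C_1(t+1)$. Then,
with probability at least $1-\delta$, the run is safe and
$f(x_{T-1})-f^*\le\epsilon$.
\end{theorem}

In all four theorems, the smallest admissible $T$ and $N_t$ give
$N_{T-1}=\tO(d^2/\epsilon^2)$, as recorded in Table~\ref{table}. Our explicit
constants differ from those of \cite{FSMKH}; Remark~\ref{constants} compares
them.

\section{A Counterexample without the Margin}\label{counter}

This section shows why the algorithm had to be changed. It is not used in the
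proofs of the theorems. Take
\[
d=1,\qquad c(x)=(x,\,-1-x),\qquad \cD=[-1,0],\qquad f(x)=-x,\qquad
G_t\equiv-1,\qquad\sigma=1 .
\]

\begin{proposition}\label{false}
Run Algorithm~\ref{alg} on this instance with $\gamma_t=0$ and any other inputs.
Put $N=N_{T-1}$ and $P=\prod_{t=0}^{T-2}(1-\eta_t)$. Suppose that $P<1/(10N+1)$
or that $x_0=0$. Then there is i.i.d.\ noise satisfying Assumption~\ref{AN} for
which $x_{T-1}\notin\cD$ with probability at least $9/10$.
\end{proposition}

\begin{proof}
Let $a=1/(10N)$, and let the noise in each query be $(B-a,\,0)$, where $B$ is a
fresh Bernoulli variable of mean $a$. Its coordinates are centered and lie in
$[-1,1]$, so they are $1$-sub-Gaussian by Hoeffding's lemma. With probability at
least $1-Na=9/10$, all $N$ Bernoulli variables vanish. The measurements are then
exact values of the affine map $(x-a,\,-1-x)$. Hence $\hat\cD_t=[-1,a]$ and
$\hat v_t=a$ for every $t$, and
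\[
x_{T-1}=a-(a-x_0)P .
\]
This is positive if $x_0=0$, since $P<1$. It is positive for every $x_0\in\cD$ if
$P<a/(1+a)=1/(10N+1)$.
\end{proof}

The parameters prescribed in \cite{FSMKH} depend on the noise only through
$\sigma$. As $\epsilon\to0$, they give $T\to\infty$ with $N$ polynomial in $T$.
The step sizes of Theorems~1 and~2 there give $P\le\exp(-(T-1)T^{-2/3})$, and
those of Theorem~4 give $P=0$. So for $\delta<9/10$ and small $\epsilon$, the
safety claims of these three theorems fail from every starting point. The safety
claim of their Theorem~3 fails from the boundary point $x_0=0$, which its
hypotheses allow. This does not contradict \cite{UKK}, where $P=1/T$ and the
sample sizes depend on the slack of a strictly feasible $x_0$.

The error in \cite{FSMKH} is the normalization in its Appendix~B. The proof of
Proposition~1 there gains slack $\tau\eta_t(1-\alpha_\cD L_A)$ in each step. Here
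$L_A$ is the largest row norm of $A$, $\alpha_\cD=\sqrt d/\rho_{\min}(\cD)$, and
$\rho_{\min}(\cD)$ is the least singular value among the invertible $d\times d$
submatrices of $A$. The constraints are rescaled with the aim of making
$\alpha_\cD L_A=1/2$. But the least singular value of a square matrix is at most
the norm of any of its rows. Thus $\alpha_\cD L_A\ge\sqrt d$ under every scaling,
and the gain is never positive.

\section*{Conclusion}

Shrinking the polytope only in the analysis does not make Reliable-FW safe.
Shrinking the estimated polytope in the algorithm does, for all step sizes. After
this change, the four guarantees of \cite{FSMKH} follow from a uniform bound on
the least squares error and the standard Frank-Wolfe inequality.

\appendix

\section{Proof of Lemma~\ref{sandwich}}

For $v\in\cD$, the point $x=(1-\mu)v+\mu z$ lies in $\cD$ and satisfies
\[
\hat c(x)+\gamma\one\le c(x)+2\gamma\one\le(2\gamma-\mu\tau)\one=0 .
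\]
This proves the first inclusion. Taking $v=z$ shows that $z\in\hat\cD$.

Suppose that $x\in\hat\cD\setminus\cD$. The continuous function $\max_ic^i$ is
negative at $z$ and positive at $x$, so it vanishes at some point $y$ of the
segment between them. Then $y\in\cD$ and $c^i(y)=0$ for some $i$, whence
$\hat c^i(y)+\gamma>0$. But $y\in\hat\cD$ by convexity, a contradiction. \qed

\section{A Concentration Lemma}

\begin{definition}
A random vector or scalar $S$ has \emph{proxy} $\nu\ge0$ if
$\E\cosh(\lambda\|S\|)\le e^{\lambda^2\nu/2}$ for all $\lambda\ge0$.
\end{definition}

The zero vector has proxy $0$. If $S$ has proxy $\nu$, then it has every larger
proxy, and $aS$ has proxy $a^2\nu$ for a constant $a$.

\begin{lemma}\label{conc}
Let $S$ have proxy $\nu$ and be measurable with respect to a $\sigma$-field
$\cF$. Let $u$ be a random vector with $\|u\|\le r$, where $r$ is a constant.
\begin{enumerate}[(i)]
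\item If $\E[u\mid\cF]=0$, then $S+u$ has proxy $\nu+r^2$.
\item If $u$ is $\cF$-measurable and $\theta$ is a $\sigma$-sub-Gaussian scalar
independent of $\cF$, then $S+\theta u$ has proxy $\nu+\sigma^2r^2$.
\item If $\nu,y>0$, then $\mathbb{P}\{\|S\|\ge\sqrt{2\nu y}\}\le2e^{-y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\ip{S}{u}/(r\|S\|)\in[-1,1]$, with $\kappa=0$ if the denominator
vanishes. For every real $\theta$,
\[
\|S+\theta u\|^2\le
\tfrac{1+\kappa}{2}\,(\|S\|+\theta r)^2+\tfrac{1-\kappa}{2}\,(\|S\|-\theta r)^2 .
\]
The function $s\mapsto\cosh(\lambda\sqrt s)$ is increasing and convex on
$[0,\infty)$, because its power series has nonnegative coefficients. Therefore
\[
\cosh(\lambda\|S+\theta u\|)\le
\tfrac{1+\kappa}{2}\cosh(\lambda\|S\|+\lambda\theta r)
+\tfrac{1-\kappa}{2}\cosh(\lambda\|S\|-\lambda\theta r).
\]
For (i), take $\theta=1$. Since $\E[\kappa\mid\cF]=0$, the right side has
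conditional mean
$\cosh(\lambda\|S\|)\cosh(\lambda r)\le\cosh(\lambda\|S\|)e^{\lambda^2r^2/2}$.
For (ii), $\kappa$ is $\cF$-measurable, and each of the two hyperbolic cosines
has conditional mean at most $\cosh(\lambda\|S\|)e^{\lambda^2\sigma^2r^2/2}$.
Taking expectations proves both claims. Part (iii) is Markov's inequality with
$\cosh s\ge e^s/2$ and $\lambda=\sqrt{2y/\nu}$.
\end{proof}

\section{Safety Analysis}

\begin{proof}[Proof of Lemma~\ref{ls}]
Fix $t<T$ and a constraint $i$. Let $N=N_t$, let $q_1,\dots,q_N$ be the queries
made so far, and let $\theta_j$ be the $i$-th noise coordinate of query $j$. The
point $q_j$ is determined before $\theta_j$ is drawn, and $\|q_j-x_0\|\le R$ in
the guarded run. By Lemma~\ref{conc}(ii), the sums $\sum_j\theta_j$ and
$\sum_j\theta_j(q_j-x_0)$ have proxies $N\sigma^2$ and $N\sigma^2R^2$. Put
$s=\sigma\sqrt{2N\ell}$. By Lemma~\ref{conc}(iii),
\begin{equation}\label{sums}
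\Bigl|\sum_j\theta_j\Bigr|<s
\qquad\text{and}\qquad
\Bigl\|\sum_j\theta_j(q_j-x_0)\Bigr\|<Rs ,
\end{equation}
except with probability at most $4e^{-\ell}=\delta/(2mT)$. By a union bound over
$t$ and $i$, it suffices to show that \eqref{sums} implies
$|\hat c_t^{\,i}-c^i|<\gamma_t$ on $\cD$.

Let $p=\hat c_t^{\,i}-c^i$, an affine function with gradient $w$, and put
$H=|p(x_0)|+R\|w\|$. Then $|p|\le H$ on $\cD$, and we may assume that $H>0$. The
least squares residuals $\theta_j-p(q_j)$ are orthogonal to the values of every
affine function, and in particular to those of $p$. With \eqref{sums}, this gives
\begin{equation}\label{upper}
\sum_jp(q_j)^2=\sum_j\theta_jp(q_j)
=p(x_0)\sum_j\theta_j+\Bigl\langle w,\sum_j\theta_j(q_j-x_0)\Bigr\rangle<sH .
\end{equation}
For any $x\in\cD$ we have $H\le|p(x)|+2R\|w\|$, so the Cauchy--Schwarz inequality
gives
\begin{equation}\label{lower}
H^2\le\Bigl(1+\frac{4dR^2}{r_0^2}\Bigr)\Bigl(p(x)^2+\frac{r_0^2}{d}\|w\|^2\Bigr)
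=\frac{C_0}{2d}\sum_{k=1}^d\bigl(p(x+r_0e_k)^2+p(x-r_0e_k)^2\bigr).
\end{equation}
The queries split into $N/(2d)$ groups of the form
$\{x\pm r_0e_k:1\le k\le d\}$ with $x\in\cD$. Summing \eqref{lower} over the
groups and using \eqref{upper}, we get $NH^2<C_0sH$. Hence $H<C_0s/N=\gamma_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{safe}]
Since $N_t\ge C_1$, we have $\gamma_t\le\tau/2$. On the event of Lemma~\ref{ls},
Lemma~\ref{sandwich} gives \eqref{incl} for the guarded run at every $t<T$. The
guard is therefore never used, and the two runs agree. In particular
$x_0,\dots,x_T\in\cD$, and each query is at distance $r_0$ from one of these
points.
\end{proof}

\section{Convergence Analysis}

\begin{proof}[Proof of Proposition~\ref{descent}]
Let $v\in\cD$ attain the maximum defining $V(x_t)$, and put
$\tilde v=(1-\mu_t)v+\mu_tz$. By \eqref{incl}, the set $\hat\cD_t$ is nonempty
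and compact, and $\tilde v,\hat v_t\in\hat\cD_t\subseteq\cD$. Since
$\ip{g_t}{\hat v_t-\tilde v}\le0$ and $\|\tilde v-v\|\le\mu_t\Lambda$,
\begin{align*}
\ip{\nabla f(x_t)}{\hat v_t-x_t}
&=\ip{g_t-\Delta_t}{\hat v_t-\tilde v}+\ip{\nabla f(x_t)}{\tilde v-v}-V(x_t)\\
&\le\Lambda\|\Delta_t\|+M\Lambda\mu_t-V(x_t).
\end{align*}
The segment from $x_t$ to $x_{t+1}$ lies in $\cD$, so smoothness gives
\[
f(x_{t+1})\le f(x_t)+\eta_t\ip{\nabla f(x_t)}{\hat v_t-x_t}
+\tfrac12L\Lambda^2\eta_t^2 .
\]
Combine the two inequalities and divide by $\eta_t$.
\end{proof}

We will use twice the integral bound
\begin{equation}\label{int}
\sum_{t<T}(t+1)^{-\beta}\le\int_0^Ty^{-\beta}\,dy\le2T^{1-\beta}
\qquad(0<\beta\le1/2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{storm}]
If $\sigma_1=0$, all the errors vanish, so assume that $\sigma_1>0$. Put
$Z_t=G_t-\nabla f$. Then $\Delta_0=Z_0(x_0)$, and for $t\ge1$,
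\[
\Delta_t=(1-\eta_t)\Delta_{t-1}+u_t,\qquad
u_t=\eta_tZ_t(x_t)+(1-\eta_t)\bigl(Z_t(x_t)-Z_t(x_{t-1})\bigr).
\]
The vector $u_t$ has mean zero given everything drawn before $\xi_t$. Because
$2\beta\le1$, we have $\eta_t/\eta_{t-1}\ge(t+1)/(t+2)\ge1-\eta_t$, that is,
\begin{equation}\label{step}
(1-\eta_t)\eta_{t-1}\le\eta_t .
\end{equation}
The map $Z_t$ is $(L+L_0)$-Lipschitz on $\cD$, and
$\|x_t-x_{t-1}\|\le\eta_{t-1}\Lambda$. So \eqref{step} gives
$\|u_t\|\le\sigma_1\eta_t$.

We claim that $\Delta_t$ has proxy $s_t^2$, where $s_t=\sigma_1\sqrt{2\eta_t}$.
For $t=0$ this holds because $\|\Delta_0\|\le\sigma_1$ and $\eta_0\ge1/2$. The
induction step is Lemma~\ref{conc}(i), since by \eqref{step}
\[
2(1-\eta_t)^2\eta_{t-1}+\eta_t^2\le2(1-\eta_t)\eta_t+\eta_t^2\le2\eta_t .
\]
Let $s=\sum_{t<T}s_t$, which is at most $2\sqrt2\,\sigma_1T^{1-\beta}$ by
\eqref{int}. By convexity of $\cosh$,
\[
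\E\cosh\Bigl(\lambda\sum_{t<T}\|\Delta_t\|\Bigr)
\le\sum_{t<T}\frac{s_t}{s}\,\E\cosh\Bigl(\frac{\lambda s}{s_t}\|\Delta_t\|\Bigr)
\le e^{\lambda^2s^2/2}.
\]
Thus $\sum_{t<T}\|\Delta_t\|$ has proxy $s^2$. Apply Lemma~\ref{conc}(iii) with
$y=\log(4/\delta)$.
\end{proof}

\section{Proofs of the Main Results}

Set $\beta=\frac13,\frac12,\frac12,1$ for Theorems~\ref{T1}, \ref{T2}, \ref{T3}
and~\ref{T4}, respectively. In each case the hypothesis is
$N_t\ge C_1(t+1)^{2\beta}$. The example schedule satisfies it: this is immediate
in Theorem~\ref{T2}, and in the other cases it follows from
$\sum_{j=1}^n2j^a\ge n^{1+a}$ for $0\le a\le1$. In each case we thus have
$\mu_t\le(t+1)^{-\beta}$, and also $\eta_t\le2(t+1)^{-\beta}$.

We work on the event of Proposition~\ref{safe}. For Theorems~\ref{T1}
and~\ref{T3} we intersect it with the event of Lemma~\ref{storm}. For
Theorems~\ref{T2} and~\ref{T4} we have $\Delta_t=0$, and we read $C_3$ as $0$
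below. The resulting event has probability at least $1-\delta$. On it, the run is
safe and equals the guarded run.

Put $h_t=f(x_t)-f^*$, so that $0\le h_t\le M\Lambda\le C_2$.
Proposition~\ref{descent} gives
\begin{equation}\label{master}
V(x_t)\le\frac{h_t-h_{t+1}}{\eta_t}+E_t,\qquad
E_t=\Lambda\|\Delta_t\|+C_2(t+1)^{-\beta}.
\end{equation}
In the first three theorems, \eqref{int} and the bound on the gradient errors
give
\begin{equation}\label{total}
\sum_{t<T}E_t\le(2C_2+C_3)T^{1-\beta}.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{T1} and~\ref{T2}]
In both cases $1/\eta_t=(t+2)^{1-\beta}$, which is increasing. Summation by parts
gives
\[
\sum_{t<T}\frac{h_t-h_{t+1}}{\eta_t}
\le\frac{h_0}{\eta_0}+\sum_{t=1}^{T-1}h_t\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)
\le\frac{C_2}{\eta_{T-1}}\le2C_2T^{1-\beta}.
\]
By \eqref{master} and \eqref{total},
$\frac1T\sum_{t<T}V(x_t)\le(4C_2+C_3)T^{-\beta}\le\epsilon$.
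\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Convexity gives $h_t\le V(x_t)$, so \eqref{master} implies
$(t+2)h_{t+1}\le(t+1)h_t+E_t$. Summing over $t\le T-2$ and using \eqref{total},
we obtain $Th_{T-1}\le(3C_2+C_3)\sqrt T\le\epsilon T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Again $h_t\le V(x_t)$, and now $E_t=C_2/(t+1)$. So \eqref{master} implies
$(t+1)(t+2)h_{t+1}\le t(t+1)h_t+2C_2$. Summing over $t\le T-2$, we obtain
$h_{T-1}\le2C_2/T\le\epsilon$.
\end{proof}

\begin{remark}\label{constants}
Unlike the constants of \cite{FSMKH}, ours involve neither $\rho_{\min}(\cD)$ nor
$\max_{x\in\cD}\|x\|$. They use $M\Lambda$ in place of $f(x_0)-f^*$. As
$r_0\to0$, our $C_1$ grows like $r_0^{-4}$, whereas the constant displayed there
grows like $r_0^{-2}$. The latter order is recovered by making all the
measurements at $t=0$, which the theorems allow. Every group of queries is then
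centered at $x_0$, so \eqref{sums}--\eqref{lower} hold with $r_0$ in place of
$R$, while $|p|\le(1+\Lambda/r_0)H$ on $\cD$. For such a schedule, $C_0$ may
therefore be replaced by $(1+4d)(1+\Lambda/r_0)$ in $\gamma_t$ and in $C_1$.
\end{remark}

\end{document}
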